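\documentclass[journal,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\fb}{\mathrm{fb}}
\newcommand{\nf}{\mathrm{nf}}
\newcommand{\Ts}{T_{\mathrm{sat}}}

\begin{document}

\title{On the Worst-Case Effect of Feedback and Source Buffers on the Throughput Capacity of Two-Hop Relay MANETs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a two-hop relay mobile ad hoc network (MANET) with limited buffers, a relay can use one bit of feedback to tell a source that it is full. Liu, Xu, Shen, Jiang and Taleb concluded that, under any mobility model with a uniform stationary distribution, neither this feedback nor the source buffer size affects the throughput capacity. This paper determines the order of the largest effect they can have in a cell-partitioned network with $n$ nodes and $n/2$ cells. The per flow capacity always lies between $1/(2n)$ and $1/2$. We construct one uniform mobility model that reaches both orders, using paired traffic and relay buffers of polynomial size. With bounded source buffers, feedback raises its capacity from $\Theta(1/n)$ to $\Theta(1)$. With source buffers of a suitable polynomial size, feedback lowers its capacity from $\Theta(1)$ to $\Theta(1/n)$. We then study memoryless mobility, where each node samples its cell in every slot from its own fixed distribution. There we prove that the capacity is at most the square root of twice the saturation throughput, which limits the effect to $O(\sqrt n)$. With large buffers, this order is attained for every permutation traffic pattern.
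\end{abstract}

\section{Introduction}

A mobile ad hoc network (MANET) carries packets in the memory of its nodes, so its throughput depends on which packets that memory admits. The earlier work relevant to this paper falls into two groups: performance studies of MANETs, and studies of monotonicity in queueing systems.

In the first group, Grossglauser and Tse \cite{GT} obtained a $\Theta(1)$ per flow throughput with two-hop relaying, and Neely and Modiano \cite{NM} computed the capacity of cell-partitioned networks. Both assumed unlimited buffers. Herdtner and Chong \cite{HC} showed that bounded buffers rule out a constant throughput. Liu \emph{et al.} \cite{L1,L2} gave throughput and delay formulas for a limited shared relay buffer. Liu, Xu, Shen, Jiang and Taleb \cite{LXSJT} then limited the source buffer as well, and compared relaying with and without a feedback that reports a full relay.

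In the second group, Irland \cite{Irland} and Kamoun and Kleinrock \cite{KK} showed that one overloaded queue can take over a shared buffer. Tsoucas and Walrand \cite{TW} proved that more waiting room helps in certain series of queues. Whitt \cite{Whitt} built a single queue, with dependent service times attached to the arrivals, whose throughput becomes arbitrarily small when its waiting room grows. Dumas \cite{Dumas} found a multiclass network with a non-monotone stability region. Such examples can choose their arrival and service processes freely. In the MANET of \cite{LXSJT} there is much less freedom: trajectories are independent and identically distributed, locations are uniform, and a meeting serves both directions equally.

\subsection{Motivation}

The following statements are made in \cite{LXSJT} for every ``uniform type'' mobility model.
\begin{enumerate}
\item Feedback improves the throughput (Corollary 2 there).
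\item The throughput increases with the packet generating rate (Lemma 2 there).
\item The throughput increases with the source buffer size (Corollary 3 there).
\item The throughput capacity depends neither on feedback nor on the source buffer size (Theorem 2 there).
\end{enumerate}
They are derived by treating transmission opportunities as independent over time and equal over node pairs, which uniformity does not guarantee. One might still expect them to hold approximately. In particular, statement 4 follows from statement 2, because feedback and source buffers are irrelevant when every source generates a packet in every slot. We ask by what factor these statements can fail. We know of no earlier bounds or examples for this question.

\subsection{Our Contributions}

All results concern the local scheduling MAC of \cite{LXSJT}, at the density of two nodes per cell used there.
\begin{itemize}
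\item No change of feedback or source buffer size can alter the capacity by more than a factor $n$ (Lemma~\ref{lem:range}). For paired traffic and suitable polynomial buffer sizes, we construct a single uniform type model in which each of the two raises the capacity by $\Theta(n)$ in one setting and lowers it by $\Theta(n)$ in another (Theorem~\ref{thm:main}). All four statements fail in this model by a factor $\Theta(n)$.
\item For memoryless mobility we prove a square-root law between capacity and saturation throughput (Theorem~\ref{thm:sqrt}). It reduces the factor to $2\sqrt n$. For the i.i.d.\ model the factor is at most $2$.
\item For every permutation traffic pattern and large enough buffers, we give a simple memoryless model in which feedback lowers the capacity by $\Theta(\sqrt n)$ (Theorem~\ref{thm:tight}).
\end{itemize}

Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:model} constructs the mobility model. Section~\ref{sec:occ} follows the buffers in that model, and Section~\ref{sec:perf} derives its capacity. Section~\ref{sec:case} treats memoryless mobility, and Section~\ref{sec:end} concludes.

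\section{Preliminaries}\label{sec:pre}

\subsection{System Models}

\emph{Network Model}: There are $M=m^2$ cells and $n=2M$ nodes, and time is slotted. As in \cite{LXSJT}, a mobility model is of \emph{uniform type} if the trajectories are independent and identically distributed, stationary and ergodic, with a uniform location in each slot. In the \emph{i.i.d.\ model}, every node picks a fresh uniform cell in every slot.

\emph{Traffic Model}: Node $i$ sends to $\varphi(i)$, where $\varphi$ is a permutation without fixed points. The traffic is \emph{paired} if $\varphi(\varphi(i))=i$ for all $i$, and we then call $\varphi(i)$ the \emph{partner} of $i$. In each slot, before any transmission, each node independently generates a packet with probability $\lambda$.

\emph{Buffer Model}: Each node has a source buffer for $B_s\ge1$ of its own packets, and discards a new packet if that buffer is full. It also has a relay buffer of $B_r\ge1$ places, shared by one FIFO queue for each flow that it can relay.

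\subsection{Two-Hop Relay Routing and Feedback}

In each cell with at least two nodes, one of them is chosen uniformly as the transmitter $u$. If $\varphi(u)$ is in the cell, $u$ sends it a source packet, if it has one. Otherwise $u$ picks another node $v$ of the cell uniformly and tosses a fair coin between two operations.
\begin{itemize}
\item \emph{Source-to-Relay}: If $u$ has a source packet, it \emph{offers} it to $v$, which accepts it unless its relay buffer is full. A refused packet stays with $u$ if feedback is used ($\fb$), and is lost if it is not ($\nf$).
\item \emph{Relay-to-Destination}: Node $u$ has a \emph{delivery chance} for $v$. It sends a packet from its relay queue for $v$, if there is one.
\end{itemize}
A slot is \emph{open} for a node if its relay buffer is not full when the slot begins. An unoccupied relay place is a \emph{vacancy}.

\subsection{Performance Metrics}

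The \textbf{throughput} $T$ is the limit inferior, as $t\to\infty$, of the expected number of packets delivered in $t$ slots divided by $nt$, starting from empty buffers. The \textbf{throughput capacity} is $T_c=\sup_{0<\lambda\le1}T$. We write $T_c^{\fb}(B_s)$ and $T_c^{\nf}(B_s)$ to show the setting. The \textbf{saturation throughput} $\Ts$ is the value of $T$ at $\lambda=1$. It depends neither on feedback nor on $B_s$.

\begin{lemma}\label{lem:range}
If the locations in each slot are independent and uniform, then $\lambda/(2n)\le T\le\min\{\lambda,1/2\}$, and direct transmissions contribute at most $1/n$ to $T$. Hence
\[
\frac1{2n}\le \Ts\le T_c\le\frac12 .
\]
\end{lemma}

\begin{IEEEproof}
A node is the transmitter in a cell containing its destination with probability $p_{sd}=M^{-1}\mathbb E\{1/(k+2)\}$, where $k$ counts the other nodes in that cell. Since $\mathbb E\{k\}<2$, Jensen's inequality gives $1/(2n)\le p_{sd}\le1/n$. Independently of this event, the node has just generated a packet with probability $\lambda$. Finally, a slot has at most $n/2$ transmissions.
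\end{IEEEproof}

\section{Mobility Model Construction}\label{sec:model}

In Sections~\ref{sec:model}--\ref{sec:perf} the traffic is paired. The useful relays will be \emph{ferries}, a name we take from \cite{ZAZ}. A ferry alternates between a short \emph{program} and a very long \emph{cruise}. Its motion never depends on any buffer.

The program nevertheless tests two conditions: that the sources of a class $A$ usually have a packet, and that the sources of a class $C$ run dry during a long visit. If either fails, the ferry ends up full of packets for nodes that it will not meet on the cruise. If both hold, it has a constant chance of ending with free space. The cruise then remains productive, because packets delivered to a node are replaced by packets for that node's partner.

\subsection{Parameters}

Fix an integer $B_0\ge1$. Choose positive constants
\[
\varepsilon,\quad \beta,\quad \gamma,\quad 1/h,\quad \alpha
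\]
in this order, each sufficiently small in terms of the earlier ones, where $h$ is an integer with $h\ge B_0/\varepsilon^3$. The letters $c$ and $K$ denote positive \emph{absolute} constants that may change from line to line. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on the parameters. We take $n$ large and ignore the rounding of durations. Set
\begin{gather*}
\lambda_1=\varepsilon^3,\quad \lambda_0=4/h,\quad B_r=n^{16},\quad B^*=n^{29},\\
q=\lfloor\gamma M\rfloor,\quad a=\lfloor\alpha M\rfloor,\quad \ell=n^5,\quad \Lambda=h^2q\ell n^{29}.
\end{gather*}
Divide the cells into eight regions. Region $\mathsf P$ has $\lfloor\beta M\rfloor$ cells. Regions $\mathsf C,\mathsf C',\mathsf R,\mathsf R'$ have $q$ cells each. Region $\mathsf A$ has $(h-1)a$ cells and $\mathsf A'$ has $a$ cells. The remaining cells, at least $0.9M$ of them, form $\mathsf Y$.

\subsection{Node Roles}

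Each node has a \emph{profile}, consisting of a role, a home and a clock. A node of role $Y,P,A,C$ or $R$ has a uniform home cell in the region with the same letter. It is \emph{lone} if no other node has that home. The clock $s$ is uniform on $\{0,\dots,\Lambda-1\}$ and advances by one modulo $\Lambda$ in each slot. The roles and their weights $\pi$, which sum to one, are as follows. Random cell choices are made afresh in each slot.
\begin{itemize}
\item $Y$ and $P$, with weights $|\mathsf Y|/M$ and $|\mathsf P|/M$. The node stays at home, except that it picks a uniform cell of its region when $\ell$ divides $s$.
\item $A$, with weight $ha/M$. The node picks a uniform cell of $\mathsf A'$ when $(s\bmod h^2)<h$, and is at home otherwise.
\item $C$, with weight $2q/M$. The node is at home with probability $1/2$, and otherwise picks a uniform cell of $\mathsf C'$.
\item $R$, with weight $3q/(2M)$. The node is at home with probability $1/3$, and otherwise picks a uniform cell of $\mathsf R'$.
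\item $F$ (ferry), with weight $q/(2M)$. The node starts the program below at $s=0$ and cruises for the rest of its cycle of $\Lambda$ slots. While cruising it is in cell number $\lfloor s/\ell\rfloor\bmod q$ of $\mathsf R$, except that it picks a uniform cell of $\mathsf P$ when $\ell$ divides $s$.
\end{itemize}
The exceptional moves made when $\ell$ divides $s$ are \emph{excursions}. An \emph{$X$-packet} is a packet whose destination has role $X$. An \emph{$XX'$-source} is a node of role $X$ whose partner has role $X'$.

\subsection{The Program}

To \emph{hop} over a set $U$ of cells is to pick a uniform cell of $U$ in each slot. Put
\begin{gather*}
L=2n^{27},\quad t_3=\frac{B_r}{\beta^2n},\quad t_4=\gamma^2B_r,\\
H=\frac{t_4}{ha},\quad \theta_j=2^{-j}\varepsilon^2H .
\end{gather*}
Then $H=\Theta(n^{15})$. Since $\alpha$ is chosen last, we may assume
\begin{equation}\label{eq:alpha}
ht_3/\lambda_1\le\lambda_1H .
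\end{equation}
A \emph{sweep} is a hop over $\mathsf P\cup\mathsf A'\cup\mathsf R'$ for $L$ slots. The program has seven steps.
\begin{enumerate}
\item Hop over $\mathsf Y\cup\mathsf A'\cup\mathsf C'\cup\mathsf R'$ for $L$ slots.
\item Hop over $\mathsf P$ for $L$ slots.
\item Visit the cells of $\mathsf C$ in order, for $t_3$ slots each.
\item Hop over $\mathsf A'$ for $t_4$ slots.
\item Sweep. Then, for each $j=0,1,\dots$ with $\theta_j\ge n^2$, perform \emph{round $j$}: hop over $\mathsf P\cup\mathsf C'$ for $|\mathsf P\cup\mathsf C'|\theta_j/\varepsilon$ slots, and sweep again.
\item Hop over $\mathsf P\cup\mathsf A'\cup\mathsf C'\cup\mathsf R'$ for $2n^{14}$ slots.
\item Pick a uniform cell of $\mathsf C$ and stay for $t_7=40q\ell$ slots.
\end{enumerate}
Its total length $D$ is at most $n^{28}$.

\subsection{Uniformity and Ergodicity}

If a ferry always occupied cell $\lfloor s/\ell\rfloor\bmod q$ of $\mathsf R$, the weights above would give every cell probability exactly $1/M$. A ferry departs from this rule in a fraction at most $2/\ell$ of the slots, so no cell has probability above $(1+n^{-3})/M$. We therefore assign role $X$ with probability $(1-n^{-3})\pi_X$. With probability $n^{-3}$ a node gets a \emph{filler} role, in which it picks cells in proportion to their remaining deficits. The location is now exactly uniform.

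Finally, in each slot and with probability $1/(n^3\Lambda)$, each node independently \emph{redraws} its profile and current cell from their stationary distribution. The profile and the cell then form a stationary ergodic finite Markov chain. Hence the model is of uniform type.

\section{Buffer Occupancy Analysis}\label{sec:occ}

\subsection{Regular Windows}

Divide time into \emph{windows} of $n\Lambda$ slots. A window contains a redraw with probability at most $1/n$. Call a ferry \emph{clear} if its clock is at circular distance at least $\ell$, modulo $q\ell$, from the clock of every other ferry. A clear ferry meets no other ferry in $\mathsf R$.

\begin{lemma}\label{lem:typ}
With probability $1-O(1/n)$, the profiles at the start of a window have the following properties.
\begin{enumerate}
\item[(a)] There is no filler. Any two clocks are more than $n$ apart modulo $\ell$. Any two ferry clocks are more than $2n^{31}$ apart modulo $\Lambda$.
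\item[(b)] At most $1.5\pi_Xn$ nodes have role $X$. In every slot at most $3a$ nodes of role $A$ are in $\mathsf A'$, and at least $a$ of them are $AY$-sources. A fraction at least $c$ of the cells of $\mathsf Y$, and of $\mathsf P$, are nobody's home.
\item[(c)] For $X,X'\in\{Y,P,A,C,R\}$, at least $c\pi_X\pi_{X'}n$ lone $XX'$-sources have a lone partner. At least $cq$ ferries are clear.
\item[(d)] Any $g=\lfloor n^{2/3}\rfloor$ consecutive cells of $\mathsf C$ are home to at least $cg$ lone $CY$-sources, and to at most $K\beta g$ nodes whose partner has role $P$, $F$ or $C$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Part (a) is a union bound. Each cell is the home of at most four nodes on average, so a node is lone, or a cell is nobody's home, with probability at least $c$. Each count in (b)--(d) therefore has an expectation that meets its bound with a margin $\Omega(n^{2/3})$. Changing one profile changes a count by at most $K$. By the bounded differences inequality \cite{McD}, a deviation of $n^{0.6}$ has probability at most $2\exp(-2n^{0.2}/K^2)$. There are $O(n)$ counts.
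\end{IEEEproof}

By (a), programs do not overlap, and no program runs in the $n^{31}$ slots before another one. Also, any $n$ consecutive slots contain at most one excursion. By (b), two given nodes that meet in $\mathsf A'$, $\mathsf C'$ or $\mathsf R'$ are alone in their cell with probability at least $c$.

We use one concentration bound throughout. Consider an adapted sequence of events and an interval of indices. Let $X$ be the number of events that occur in the interval, and let $\Sigma$ be the sum of their conditional probabilities given the past. Both $2^Xe^{-\Sigma}$ and $e^{-X+\Sigma/2}$ have mean at most one. So, with probability at least $1-2^{1-\sqrt n}$,
\begin{equation}\label{eq:conc}
\Sigma/2-\sqrt n\le X\le2\Sigma+\sqrt n .
\end{equation}
Where convenient, the past includes the packets generated in the current slot.

A window is \emph{regular} if it has no redraw, its profiles satisfy Lemma~\ref{lem:typ}, the arrival estimate in Appendix~\ref{app:hop} holds, and (\ref{eq:conc}) holds on every interval for each of the polynomially many sequences used below. A window is regular with probability $1-O(1/n)$. None of our estimates depends on the buffer contents at its start.

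A ferry cycle is \emph{inner} if it lies in the window and starts after the first $\Lambda$ slots. The inner cycles of a ferry cover all but $2\Lambda$ slots of the window. The next three lemmas concern inner cycles of a regular window, and assume $\lambda\ge1/(\alpha n)$.

\subsection{Occupancy during a Hop}

A long hop fills the buffer with packets that cannot be delivered during that hop. If the hop includes $\mathsf P$, no flow obtains much more than an equal share.

\begin{lemma}\label{lem:hop}
The following hold with or without feedback, for every $B_s$.
\begin{enumerate}
\item[(a)] Consider a sweep, or the hop in Step 1, 2 or 6. Let $V$ be the set of other nodes whose roles visit its cells. Suppose that all but $z$ places of the ferry hold packets for nodes outside $V$. After $(z+1)n^{11}$ slots of the hop, all its places do.
\item[(b)] If the ferry accepts $\Delta$ $Y$-packets during a hop that includes $\mathsf P$, then it accepts at most $K\Delta/(\beta n)+2\sqrt n$ packets of any one flow during that hop.
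\item[(c)] After Step 2 the ferry is full, and all its packets come from sources of role $P$ or $F$. Each queue has at most $t_3/20$ packets. At least $c_1\gamma B_r$ packets are for lone nodes of role $C$, where $c_1>0$ is absolute.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:hop}.
\end{IEEEproof}

\subsection{Occupancy after the Program}

Call a setting \emph{unfavorable} if $\lambda\ge\lambda_1$, or if it has no feedback and $B_s\le B_0$, or if it has feedback and $B_s=B^*$. Call it \emph{favorable} if $\lambda=\lambda_0$ and it has either feedback and $B_s\le B_0$, or no feedback and $B_s=B^*$.

\begin{lemma}\label{lem:bad}
In an unfavorable setting, every inner cycle ends its program with the ferry full of $Y$-packets.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:bad}.
\end{IEEEproof}

\begin{lemma}\label{lem:good}
In a favorable setting, $\Omega(n^2)$ inner cycles of clear ferries end their program with at least $2q\ell$ vacancies.
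\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:good}.
\end{IEEEproof}

\section{Performance Analysis}\label{sec:perf}

\begin{theorem}\label{thm:main}
Fix $B_0\ge1$. For every large $n=2m^2$, consider paired traffic, $B_r=n^{16}$, and the uniform type mobility model of Section~\ref{sec:model}. For all $1\le B_s\le B_0$, and for $B^*=n^{29}$,
\begin{align*}
T_c^{\fb}(B_s)&=\Theta(1), & T_c^{\nf}(B_s)&=\Theta(1/n),\\
T_c^{\fb}(B^*)&=\Theta(1/n), & T_c^{\nf}(B^*)&=\Theta(1).
\end{align*}
Moreover, there are constants $0<\lambda_0<\lambda_1<1$ such that $T=\Theta(1)$ at $\lambda=\lambda_0$ in the two cases of capacity $\Theta(1)$, while $T=\Theta(1/n)$ for all $\lambda\ge\lambda_1$ in all four cases.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:range}, it suffices to show that $T=O(1/n)$ in unfavorable settings with $\lambda\ge1/(\alpha n)$, and that $T=\Omega(1)$ in favorable settings.

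\emph{Unfavorable settings.} Direct transmissions and irregular windows contribute $O(1/n)$. A window has $n\Lambda$ slots, so it remains to show that each relay makes on average $O(\Lambda)$ deliveries in a regular window.

A cruising ferry meets no node of role $Y$. By Lemma~\ref{lem:bad}, a ferry thus makes at most $2\Lambda+nD$ deliveries.

For a relay of role $Y$ or $P$, call a slot ordinary if it has no excursion and no running program. In an ordinary slot, the relay's cell contains exactly the nodes that live there. A packet accepted in such a slot is for a node that lives elsewhere, so it cannot be delivered in an ordinary slot. The relay therefore makes at most $B_r+n^2\Lambda/\ell+n^2D$ deliveries.

A relay of role $A$, $C$ or $R$ never delivers a $Y$-packet, so it accepts at most $B_r$ of them. In any slot it accepts nothing with probability at least $1/2$. Hence, given the profiles, each open slot leads within $h^2$ slots to the acceptance of a $Y$-packet in $\mathsf A'$, $\mathsf C'$ or $\mathsf R'$ with probability at least $2^{-h^2}c\lambda$. Each such packet is counted for at most $h^2$ open slots. The expected number of open slots, and thus of deliveries, is $O(B_r/\lambda)=O(nB_r)$.

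\emph{Favorable settings.} Take a cycle supplied by Lemma~\ref{lem:good}, and two lone partners $v,v'$ of role $R$. Let $k=\lfloor\lambda_0\ell/100\rfloor$. A complete cruise visit to the home of $v$ lasts $\ell-1$ slots, and no third node enters the cell. In each of these slots the ferry has a delivery chance for $v$ with probability $1/12$, and receives an offer with probability at least $\lambda_0/12$. By (\ref{eq:conc}), each half of the visit contains at least $k$ delivery chances and at least $k$ offers.

Suppose that the visit starts with at least $k$ vacancies, or with at least $k$ packets for $v$. Then the ferry accepts at least $k$ packets from $v$. Otherwise every slot of the second half would be open, and all offers in that half would be accepted, a contradiction. These packets stay in the ferry until its next visit to the home of $v'$. That visit delivers at least $k$ packets, and the same argument applies to it.

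The first complete visit to $v$ starts with at least $2q\ell-(q+1)\ell\ge k$ vacancies. By induction, the pair receives at least $k$ packets every $q\ell$ slots for the rest of the cruise. There are $\Omega(n)$ such pairs, so the cycle yields $\Omega(\Lambda)$ deliveries. A regular window thus yields $\Omega(n^2\Lambda)$ deliveries for $n$ flows in $n\Lambda$ slots.
\end{IEEEproof}

\begin{remark}
By Lemma~\ref{lem:range}, two capacities, or two throughputs at the same $\lambda$, differ by at most a factor $n$. Theorem~\ref{thm:main} shows that this bound has the right order for uniform type mobility, for feedback and for the source buffer size, and in both directions. The capacity formula of \cite{LXSJT} gives the same constant for all four entries.
\end{remark}

\begin{remark}
The model is a worst-case construction. Its nodes jump between distant cells, as in the i.i.d.\ model, and we have not optimized its constants or exponents. The theorem makes no claim about the random walk or random direction models.
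\end{remark}

\section{Case Study: Memoryless Mobility}\label{sec:case}

We now remove the clocks. In a \emph{memoryless} model, each node independently draws a distribution on the cells, once, from a common finite family whose mean is uniform. It then samples its cell from this distribution independently in every slot. This covers the i.i.d.\ model, and home-point models in the spirit of \cite{GGL}. The trajectories are stationary and uniform but in general not ergodic, and $T$ is averaged over the initial draw. In this section $\varphi$ is arbitrary.

\subsection{A Square-Root Law}

\begin{theorem}\label{thm:sqrt}
In every memoryless model, with or without feedback and for all $B_s,B_r\ge1$, we have $T\le\min\{\lambda,\,2\Ts/\lambda\}$. Consequently
\[
\Ts\le T_c\le\sqrt{2\Ts}\le2\sqrt n\,\Ts .
\]
In the i.i.d.\ model, $T_c\le2\Ts$.
\end{theorem}

\begin{IEEEproof}
Fix the distributions and a relay $r$. For a flow $i$ that $r$ can relay, let $a_i$ be the probability that its source executes Source-to-Relay toward $r$ in a slot. Let $b_i$ be the probability that $r$ has a delivery chance for its destination. These events are independent of the buffers, which form a finite Markov chain.

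Let $\omega$ be the expected long-run fraction of slots open for $r$, and let $y_i$ be that of slots in which queue $i$ is nonempty. The rate $f_i$ of flow $i$ through $r$ satisfies
\begin{equation}\label{eq:flow}
\lambda a_i\omega\le f_i=b_iy_i\le a_i\omega,\qquad \sum_iy_i\le B_r .
\end{equation}
If $a_i>0=b_i$ for some $i$, then $\omega=0$ and $r$ carries nothing. Otherwise discard the flows with $a_i=0$, and put
\[
w_i=\frac{a_i}{b_i},\qquad \kappa=\max\Big\{1,\ \max_iw_i,\ \frac1{B_r}\sum_iw_i\Big\}.
\]
Then (\ref{eq:flow}) gives $\omega\le1/(\lambda\kappa)$.

At $\lambda=1$ the queue lengths $x_i$ at $r$ form a Markov chain in which at most one coordinate changes per slot. Detailed balance gives the product form $w^x=\prod_iw_i^{x_i}$, as in \cite{KK}. Add a coordinate $x_0$ for the vacancies, with $w_0=1$, and let $G_k=\sum_{|x|=k}w^x$. Following the balanced job bound of \cite{ZSEG},
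\[
B_rG_{B_r}=\sum_{|x|=B_r-1}w^x\sum_{i\ge0}(x_i+1)w_i\le2B_r\kappa\,G_{B_r-1}.
\]
The open fraction at saturation is therefore $\omega_{\rm sat}=G_{B_r-1}/G_{B_r}\ge1/(2\kappa)$. Thus $\sum_if_i\le(2/\lambda)\,\omega_{\rm sat}\sum_ia_i$, which is $2/\lambda$ times the rate of $r$ at saturation. Direct deliveries are most frequent at saturation. Summing over $r$ and averaging gives $T\le2\Ts/\lambda$, and Lemma~\ref{lem:range} gives the displayed chain.

In the i.i.d.\ model all $a_i$ and $b_i$ have one value $b$. By (\ref{eq:flow}), $r$ carries at most $b\min\{n-2,B_r\}$. At saturation it carries at least $b(n-2)/(2\kappa)$, which is half of this.
\end{IEEEproof}

\subsection{Tightness}

\begin{theorem}\label{thm:tight}
For every large $n=2m^2$ and every permutation $\varphi$ without fixed points, there are a memoryless model and a size $B_r$ such that, for all sufficiently large $B_s$,
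\[
T_c^{\nf}(B_s)=\Theta(1/\sqrt n),\qquad T_c^{\fb}(B_s)=\Theta(1/n).
\]
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:tight}.
\end{IEEEproof}

\begin{remark}
In this example each useful relay meets some sources far more often than it meets their destinations. Without feedback, these sources lose most of their packets to other, full relays, and so do no harm. With feedback they keep those packets and use them to fill the useful relays.
\end{remark}

\section{Conclusion}\label{sec:end}

We determined how much feedback and the source buffer size can change the capacity of two-hop relaying, at two nodes per cell. The largest possible factor is: 1) at most $2$ under i.i.d.\ mobility; 2) $\Theta(\sqrt n)$ over memoryless models; 3) $\Theta(n)$ over uniform type models with paired traffic, where it occurs in both directions. A uniform stationary distribution alone therefore does not justify computing the capacity at saturation.

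Two questions remain open. One is whether the factor $\Theta(n)$ occurs when $\varphi$ is a single long cycle. The other is whether feedback can raise the capacity by $\Theta(\sqrt n)$ under memoryless mobility.

\appendices

\section{Proof of Lemma~\ref{lem:hop}}\label{app:hop}

(a) Packets for nodes outside $V$ cannot leave, so $z$ never increases. Divide the hop into blocks of $\ell+1$ slots, and consider a block that starts with $z>0$.

If the ferry is full, it holds a packet for some $v\in V$. In one of the first $\ell$ slots, with probability at least $1/2$, node $v$ picks a uniform cell of a region covered by the hop. By Lemma~\ref{lem:typ}(a) and (b), the ferry then has a delivery chance for $v$ with probability at least $c/n$. So, whether or not the ferry starts full, the block has an open slot with probability at least $c/n$.

In the first open slot, the ferry accepts a packet for a node outside $V$ with probability at least $c\lambda/n$. For this it suffices to consider the lone $YP$-sources in Step 1, and the lone $PY$-sources in the other hops. The block therefore lowers $z$ with probability at least $c/n^3$. There are at least $(z+1)n^6/2$ blocks, so (\ref{eq:conc}) shows that $z$ reaches zero.

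(b) For $X\in\{Y,C\}$, let $S_X$ be the set of lone $PX$-sources with a lone partner. Then $|S_Y|\ge c\beta n$ and $|S_C|\ge c\beta\gamma n$. Put $W=\lfloor|S_X|/8\rfloor$. Since $\lambda\ge1/(\alpha n)$ and $\alpha$ is small, $\lambda W\ge3$. Hoeffding's inequality gives the following \emph{arrival estimate} with probability $1-e^{-\Omega(n)}$: in every $W$ consecutive slots of the window, at least $3|S_X|/4$ members of $S_X$ generate a packet.

During these slots, at most $W+2$ members are visited by a program or affected by an excursion. So in each slot of an inner cycle, at least half of $S_X$ have a packet and are at home with no visitor other than, possibly, the ferry.

Suppose that a hop over $U\supseteq\mathsf P$ has $N$ open slots. By (\ref{eq:conc}), the ferry accepts at least
\begin{equation}\label{eq:share}
\frac{|S_X|\,N}{16|U|}-\sqrt n
\end{equation}
packets from $S_X$. Any one source meets the ferry with probability at most $1/|U|$ per slot, so it supplies at most $2N/|U|+\sqrt n$ packets. Bounding $N/|U|$ by (\ref{eq:share}) with $X=Y$ proves (b).

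(c) By (a), Step 1 leaves only $P$-packets and $F$-packets, and Step 2 replaces all of them by packets from sources of role $P$ or $F$. In Step 2 we have $\Delta\le B_r$. By (b), each queue has at most $KB_r/(\beta n)\le t_3/20$ packets. We also have $N\ge B_r$ and $|U|\le\beta n$, so (\ref{eq:share}) with $X=C$ gives the last claim.

\section{Proof of Lemma~\ref{lem:bad}}\label{app:bad}

Each flow gains at most $t_3$ packets in Step 3, so each queue then has at most $2t_3$. We first show that
\begin{equation}\label{eq:short}
\text{each flow gains at most $K\lambda_1H$ packets in Step 4.}
\end{equation}

\emph{Case 1: $\lambda\ge\lambda_1$, or feedback is used and $B_s=B^*$.} We claim that in each slot of the program, every $AY$-source and $CY$-source has a packet with conditional probability at least $\lambda_1$, given the earlier slots. This is immediate if $\lambda\ge\lambda_1$.

With feedback, such a source can pass packets only to relays of its own role and to ferries running a program. The former never deliver them, and so take at most $nB_r$ in the window. In the $n^{31}$ slots before the program, the source generates more than $B^*+nB_r$ packets, so its buffer becomes full. From then until the program ends it sends at most $nB_r+D<B^*$ packets. It is therefore never empty during the program, which proves the claim.

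Consider $g$ consecutive visits in Step 3 during which all slots are open. By Lemma~\ref{lem:typ}(d) and (\ref{eq:conc}), the ferry accepts at least $c\lambda_1gt_3$ packets. All its packets come from sources of role $P$, $F$ or $C$, so it delivers at most $K\beta gt_3$. Since $\beta$ is small compared with $\lambda_1$, these visits do not increase the number of vacancies.

The ferry starts Step 3 full. Split the time after it was last full into the rest of one visit, groups of $g$ visits, and fewer than $g$ further visits. This shows that Step 3 ends with at most $gt_3$ vacancies.

Only $A$-packets can leave in Step 4, and at its start there are at most $3ha\cdot2t_3$ of them. So Step 4 accepts at most $7hat_3$ $Y$-packets. Each open slot accepts one with probability at least $c\lambda_1$, and hence the number $N$ of open slots is at most $Khat_3/\lambda_1$. Any one flow gains at most $2N/a+\sqrt n\le Kht_3/\lambda_1$ packets. Now (\ref{eq:alpha}) gives (\ref{eq:short}).

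\emph{Case 2: there is no feedback, $B_s\le B_0$ and $\lambda<\lambda_1$.} A node $u$ of role $A$ is in $\mathsf A'$ during sessions of $h$ slots, one in every $h^2$ slots. In a session it sends at most $B_0$ packets more than it generates. Since $B_0/h\le\lambda_1$, it sends at most $4\lambda_1t_4/h$ packets in $\mathsf A'$ during Step 4.

Whenever $u$ is in $\mathsf A'$ with a packet, it sends one with probability at least $c$, whether or not the receiver is full. By (\ref{eq:conc}), there are at most $K\lambda_1t_4/h$ such slots. In each of them it meets the ferry with probability $1/a$. A second use of (\ref{eq:conc}) gives (\ref{eq:short}).

\emph{Steps 5 and 6.} We show by induction that round $j$ starts with the ferry full of $Y$-packets and $C$-packets, and with at most $\theta_j$ packets for each node of role $C$. The first property follows from Lemma~\ref{lem:hop}(a), since a sweep has just ended.

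The first sweep adds at most $t_3$ packets to a queue, by Lemma~\ref{lem:hop}(b). By (\ref{eq:alpha}) and (\ref{eq:short}), each queue then has at most $K\lambda_1H=K\varepsilon^3H\le\theta_0$ packets. This is the case $j=0$.

In round $j$, each queue of $C$-packets has at least $c\theta_j/\varepsilon-\sqrt n\ge\theta_j$ delivery chances, so all its old packets leave. At the start of the round at most $3\gamma n\theta_j$ places do not hold $Y$-packets, so the round accepts at most that many $Y$-packets. Apply Lemma~\ref{lem:hop}(b) to its two hops. Each flow gains at most
\[
K\gamma\theta_j/\beta+4\sqrt n\le\theta_j/2
\]
packets, which completes the induction.

After the last round, at most $n^3$ places do not hold $Y$-packets. By Lemma~\ref{lem:hop}(a), Step 6 fills them with $Y$-packets. Step 7 changes nothing.

\section{Proof of Lemma~\ref{lem:good}}\label{app:good}

\emph{Sources of role $C$.} After the first $\Lambda$ slots, each of them holds at most $n$ packets. This is trivial for $B_s\le B_0$. Without feedback, such a source sends with probability at least $c$ whenever it has a packet, because it meets other nodes in $\mathsf C'$. Over $t$ consecutive slots with a packet, its backlog thus changes by at most
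\[
2\lambda_0t-ct/2+2\sqrt n\le2\sqrt n-ct/4 .
\]
So it empties within $\Lambda$ slots and stays below $n$ afterwards. In both settings, it follows that such a source supplies at most $3\lambda_0t$ packets in any $t\ge n^2$ consecutive slots.

\emph{Step 3.} Each queue for a lone node of role $C$ has at least $t_3/16-\sqrt n$ delivery chances. By Lemma~\ref{lem:hop}(c), at least $c_1\gamma B_r$ packets leave. At most
\[
3\gamma n\cdot3\lambda_0t_3=9\gamma\lambda_0B_r/\beta^2\le c_1\gamma B_r/2
\]
packets enter. At least $c_1\gamma B_r/2\ge t_4$ vacancies remain, so every slot of Step 4 is open.

\emph{Step 4.} Let $S$ be the set of lone $AC$-sources with a lone partner, so that $|S|=\Omega(n)$. We claim that, in all but $\sqrt n$ of the inner cycles, $\Omega(n)$ members of $S$ have a packet in at least half of the slots of Step 4 that they spend in $\mathsf A'$.

Suppose first that $B_s=B^*$. In $t$ slots a member of $S$ generates at least $2t/h-\sqrt n$ packets. It can send only in $\mathsf A'$, and so sends at most $t/h+h$. Its buffer therefore fills within $\Lambda$ slots and is never empty afterwards.

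Suppose next that feedback is used. Relays of role $A$ never deliver $C$-packets, so together they accept at most $nB_r$ of them in the window. Exclude the at most $\sqrt n$ programs during which they accept more than $\sqrt nB_r$. In Step 4 of any other program, the members of $S$ send at most $\sqrt nB_r+t_4$ packets in total.

Let $E_u$ be the number of slots of this step that $u\in S$ begins with an empty source buffer. By (\ref{eq:conc}), $u$ generates at least $\lambda_0E_u/2-\sqrt n$ packets in these slots, and it sends all but at most one of them during the step. Hence $\sum_uE_u=O(\sqrt nB_r)$. Only $O(\sqrt n)$ members can have $E_u>t_4/(3h)$, which proves the claim.

By (\ref{eq:conc}), each source in the claim gives the ferry at least $ct_4/(ha)=cH$ packets. Here $c$ is absolute.

\emph{Steps 5 to 7.} A queue of $C$-packets loses at most $\sum_j(2\theta_j/\varepsilon+\sqrt n)\le5\varepsilon H$ packets in Step 5, and at most $2n^{14}$ in Step 6. Since $\varepsilon$ is small, the ferry still holds at least $cH/2\ge t_7$ packets for each of $\Omega(n)$ lone nodes of role $C$.

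Step 7 picks the home of such a node with conditional probability $\Omega(1)$. Clear ferries have $\Omega(n^2)$ inner cycles, so by (\ref{eq:conc}) this happens in $\Omega(n^2)$ of them. When it does, the ferry delivers at least $t_7/16-\sqrt n$ packets and accepts at most $3\lambda_0t_7$. It ends with at least $t_7/20=2q\ell$ vacancies.

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

\emph{The model.} Reserve a region $\mathsf E$ of $2m$ cells, and split the other cells as evenly as possible into regions $\mathsf Q$ and $\mathsf S$. There are three kinds of node.
\begin{itemize}
\item With probability $1/m$ a node is a \emph{hub}. Its \emph{territory} contains each cell of $\mathsf S$ independently with probability $1/m$, and is all of $\mathsf S$ if no cell is selected. In each slot it picks, with equal probability, a uniform cell of its territory or of $\mathsf E$.
\item With probability $\pi=|\mathsf Q|/M+3/(2m)$ it is \emph{quiet}, with a uniform home in $\mathsf Q$. It picks a uniform cell of $\mathsf E$ with probability $3/(2m\pi)$, and is at home otherwise.
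\item Otherwise it is \emph{sociable}, with a uniform home in $\mathsf S$. It is at home with probability $1/2$, and otherwise picks a uniform cell of $\mathsf S$.
\end{itemize}
Each region receives probability proportional to its size, so the mean distribution is uniform. With probability $1-O(1/n)$, the following hold.
\begin{enumerate}
\item There are between $m$ and $3m$ hubs, and $\Omega(n)$ lone quiet nodes. There are $\Omega(n)$ flows from sociable to quiet nodes, and $\Omega(n)$ in the other direction.
\item Each territory has $\Theta(m)$ cells, and a constant fraction of them are nobody's home.
\item For each hub $r$ there is a lone sociable node $u_r$ with a quiet destination, whose home lies in the territory of $r$ and in no other territory.
\end{enumerate}
To see this, reveal the kinds and the quiet homes first. Property 1 follows from the Chernoff and bounded differences inequalities. Next reveal the territories. By Chernoff bounds, each has $\Theta(m)$ cells, and $\Omega(m)$ of them lie in no other territory. Finally reveal the sociable homes. At a polynomial cost in probability, the numbers of homes per cell, counted separately for quiet and other destinations, can be replaced by independent Poisson variables of bounded mean. Properties 2 and 3 then fail with probability $e^{-\Omega(m)}$.

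Other draws contribute $O(1/n)$ to $T$, so fix a draw with these properties. Quiet and sociable nodes never meet. Every relay that is not a hub thus has a flow with $a_i>0=b_i$, and carries nothing in the long run by (\ref{eq:flow}).

For a hub $r$, write $a_{ir}$ and $b_{ir}$ for the probabilities in (\ref{eq:flow}). Upper bounds on them follow from the meeting probabilities. Lower bounds follow by requiring the two nodes to be alone, in $\mathsf E$ or in a territory cell that is home to no third node. We obtain:
\begin{itemize}
\item $b_{ir}\ge c/n$ and $a_{ir}\le K/m$ for all flows;
\item $b_{ir}\le K/n$ if the destination is quiet, and $a_{ir}=\Theta(1/n)$ if the source is quiet;
\item $a_{ir}=\Theta(1/m)$ if the source is $u_r$, and $a_{ir}\le K/n$ if it is $u_{r'}$ with $r'\ne r$.
\end{itemize}

\emph{Without feedback.} Let $\mu_i$ be the probability that source $i$ can send one of its own packets in a slot. Then $\mu_i\ge c/m$ for quiet nodes, $\mu_i\le K/m$ for lone quiet nodes, and $\mu_i\ge c$ for sociable nodes and hubs. Take $\lambda=\delta/m$ with a small constant $\delta$.

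With unlimited buffers, source $i$ makes offers to hub $r$ at rate $a_{ir}\lambda/\mu_i\le K\delta/n<b_{ir}$. By Loynes' theorem \cite{Loynes}, a queue with jointly stationary ergodic arrivals and service, and an arrival rate below its service rate, has lengths that are bounded in probability. These unlimited queues dominate the hub's queues pathwise for all finite $B_s$ and $B_r$. There are finitely many draws, so we can fix $B_r$ such that each hub is full with probability at most $1/n$, in every slot and for every $B_s$.

Balancing admitted and sent packets shows that a lone quiet source has a packet in a fraction at least $\lambda/(\lambda+\mu_i)\ge c\delta$ of the slots. It therefore sends at rate $\Omega(1/n)$ through each of $\Omega(m)$ hubs. Hence $T_c^{\nf}(B_s)=\Omega(1/\sqrt n)$.

\emph{With feedback.} Let $S$ be the set of nodes $u_r$. First modify the system so that these sources never run out of packets. Let $N_r(t)$ count the open slots of hub $r$ among the first $t$.

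By Azuma's inequality there is an $x_1$, depending only on $n$, with the following property. From any state, with probability at least $1/2$, all the counts used next stay within $x_1+t/n^3$ of their sums of conditional probabilities for all $t$. Assume this event.

Hub $r$ accepts from $u_r$ at most $B_r$ packets more than it has delivery chances for $\varphi(u_r)$. Hence
\[
N_r(t)\le Kt/m+Km(B_r+x_1).
\]
A source in $S$ never meets its destination, and gives at most $nB_r$ packets to relays that are not hubs. Its probabilities $a_{ir}$ sum to at most $K/m$ over all hubs. So in $t$ slots it sends at most $K_1t/n$ packets plus a constant depending only on $n$ and $B_r$, where $K_1\geq 1$ is absolute.

Let $\lambda\ge2K_1/n$. Then there is an $x_0$, depending only on $n$ and $B_r$, such that each source in $S$ has at all times sent fewer than $x_0$ packets more than it has generated.

Now return to the true system. If every source in $S$ starts with at least $x_0$ packets, then with probability at least $1/2$ none of them empties during the next $B_s-1$ slots. Indeed, a source can empty only after its buffer has overflowed, and it then needs $B_s$ slots. From any state, such a start is reached with a probability $\eta>0$ independent of $B_s\ge x_0$ and $\lambda$: it suffices that all these sources generate a packet and send none for $x_0$ slots. So the long-run fraction $\zeta$ of slots that begin with an empty source in $S$ is at most $2/(\eta(B_s-1))$.

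Take $B_s$ so large that $\zeta\le1/n$. Flow balance for $u_r$ at $r$ gives $(c/m)(\omega-\zeta)\le K/n$, so each hub is open in a fraction $\omega=O(1/m)$ of the slots. All hubs together deliver $O(1)$ packets per slot, and thus $T=O(1/n)$. For $\lambda<2K_1/n$ the same bound follows from $T\le\lambda$.

Hence $\Ts\le T_c^{\fb}(B_s)=O(1/n)$. Lemma~\ref{lem:range} and Theorem~\ref{thm:sqrt} supply the two matching bounds.

\end{document}
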